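# Beyond the Diagonal Shift: The Distortion of Normalized Cut as a Weighted Kernel k-means Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how faithfully the $k$-way normalized cut of a graph can be represented by a Euclidean weighted $k$-means objective. The classical equivalence between the two holds up to an additive constant, so it does not preserve approximation ratios. We determine the least multiplicative distortion for every graph, up to an absolute constant: it is the reciprocal of $\min_{m>k} NCut(G,m)/(m-k)$. No other center-based objective improves on $k$-means by more than a constant factor. We also give an explicit spectral kernel whose distortion is at most $O(\log k)$ times the square of the optimum, and show that the square is unavoidable for functions of the Laplacian.

## 1 Introduction

Spectral clustering and $k$-means are among the most widely used clustering methods, and they are often described as the same problem. By [Dhillon *et al.*, 2004], the normalized cut [Shi and Malik, 2000] of a partition equals its weighted kernel $k$-means cost up to an additive constant. The constant comes from a diagonal shift that makes the kernel positive semidefinite (see also [Roth *et al.*, 2003]). It leaves the optimal partition unchanged. However, it can be of order $n$, while a normalized cut is at most $k$, so an approximation ratio for $k$-means may say nothing about the cut.

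This matters whenever $k$-means tools are used to speed up spectral clustering. The coreset guarantee of [Jourdan *et al.*, 2025] is stated for a trace objective that includes an additive constant. The sampling framework of [Mohan and Monteleoni, 2017] instead takes the shift $k/(n-k)$, for which the constant vanishes, and identifies the two objectives. That kernel is often indefinite (Section 2.3), and then it describes no Euclidean point set. We ask whether some other choice of points and weights achieves what this kernel was meant to achieve, at least within a small factor.

Let $\kappa(G,k)$ be the best factor within which a Euclidean weighted $k$-means cost can agree with the normalized cut on all partitions of $G$ into $k$ parts. We make three contributions:

- We determine $\kappa(G,k)$ up to an absolute constant. The lower bound also covers $k$-median, Bregman clustering and every other sum of monotone cluster costs.
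- We prove a stability inequality for normalized cuts that needs no eigengap and no balance assumption.
- We give a kernel computable in polynomial time, which coincides with that of Mohan and Monteleoni whenever theirs is positive semidefinite. We compare it with the optimum through a Cheeger-type inequality.

**Theorem 1.** *Let $G$ be a weighted graph on $n$ vertices, without loops or isolated vertices, and let $2\le k\le n/2$. Let $NCut(G,m)$ be the least normalized cut of a partition into $m$ parts, and put*

$$\theta=\min_{k<m\le n}\frac{NCut(G,m)}{m-k}.$$

*Then*

$$\frac{1}{64\,\theta}\le \kappa(G,k)\le\frac{196}{\theta}.$$

Thus normalized cut is a $k$-means objective, up to a bounded factor, exactly when every partition into $k+j$ parts costs $\Omega(j)$. The embedding behind Theorem 1 uses an optimal partition. The next one uses only the degree matrix $D$ and the normalized Laplacian $L$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

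**Theorem 2.** *In the same setting, put*

$$\Lambda=\min_{k<m\le n}\frac{\lambda_1+\dots+\lambda_m}{m-k}.$$

*With the degrees as weights, the kernel $D^{-1/2}(\Lambda I-L)_+D^{-1/2}$ has distortion at most $2/\Lambda$. Moreover, for an absolute constant $C$,*

$$\Lambda\le\theta\le C\sqrt{\Lambda\log k}.$$

*In particular, this kernel has distortion $O(\kappa(G,k)^2\log k)$.*

We know of no earlier study of $\kappa(G,k)$, but the two inequalities behind these theorems have close predecessors.

Good partitions are known to be close to each other under eigenvalue conditions [Meilă *et al.*, 2005; Peng *et al.*, 2015; Sinop, 2016; Macgregor and Sun, 2022]. Our Lemma 4 has $\theta$ in the place where the later bounds have $\lambda_{k+1}$. We always have $\theta\ge\lambda_{k+1}$, and the ratio is unbounded even for $k=2$. Combinatorial gaps between consecutive numbers of clusters have been used for $k$-means [Ostrovsky *et al.*, 2006] and for graph decompositions [Oveis Gharan and Trevisan, 2014; Sun *et al.*, 2026].

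The higher-order Cheeger inequality of [Lee *et al.*, 2014] was recently made sharp by [Li, 2026], who obtains $m$ disjoint sets of conductance $O(\sqrt{\lambda_m\log m})$. This gives $\theta=O\big(\min_m\frac{m}{m-k}\sqrt{\lambda_m\log m}\big)$, which can exceed the bound of Theorem 2 by a factor of order $\sqrt k$ (Section 6.1).

## 2 Preliminaries

### 2.1 Weighted Kernel k-means

A *$k$-partition* of $V$ has exactly $k$ nonempty parts. Given weights $w_v>0$ and points $x_v$ in a Euclidean space, its cost is

$$\mathbb W(\mathcal P)=\sum_{S\in\mathcal P}\min_c\sum_{v\in S}w_v\|x_v-c\|^2 .$$

The kernel is the positive semidefinite matrix $K_{uv}=\langle x_u,x_v\rangle$.

More generally, an objective $\mathrm{cost}(\mathcal P)=\sum_{S\in\mathcal P}J(S)$ is *monotone* if $0\le J(S)\le J(T)$ whenever $S\subseteq T$. This includes every objective in which each cluster picks a center and pays nonnegative assignment costs.

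### 2.2 Normalized Cuts

The affinity matrix $A$ of $G$ is symmetric and nonnegative, with zero diagonal and degrees $d_v>0$. Write

$$\mathrm{vol}(S)=\sum_{v\in S}d_v,\qquad \mathrm{cut}(S)=\sum_{u\in S,\,v\notin S}A_{uv},\qquad \phi(S)=\frac{\mathrm{cut}(S)}{\mathrm{vol}(S)} .$$

Then $NCut(\mathcal P)=\sum_{S\in\mathcal P}\phi(S)$. We abbreviate $\Phi_m=NCut(G,m)$ and $s_m=\lambda_1+\dots+\lambda_m$. Merging two parts never increases $NCut$.

The Laplacian $L=I-D^{-1/2}AD^{-1/2}$ satisfies $0\preceq L\preceq2I$ and $\operatorname{tr}L=n$. Let $\Pi_{\mathcal P}$ be the orthogonal projection onto the span of the vectors $D^{1/2}\mathbf 1_S$, $S\in\mathcal P$. Then $NCut(\mathcal P)=\operatorname{tr}(L\Pi_{\mathcal P})$, so $\Phi_m\ge s_m$. Since $\Phi_n=n$,

$$\lambda_{k+1}\le\Lambda\le\theta\le\frac n{n-k}\le2. \tag{1}$$

If $G$ has more than $k$ components, then $\Lambda=\theta=0$, and Lemma 2 below shows that no finite distortion is possible. Outside that lemma we assume $\Lambda>0$.

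**Lemma 1.** *A nonempty family $\mathcal F$ of disjoint nonempty sets satisfies $\Phi_{|\mathcal F|}\le2\sum_{S\in\mathcal F}\phi(S)$. Consequently every family of disjoint nonempty sets satisfies*

$$\theta\,(|\mathcal F|-k)\le2\sum_{S\in\mathcal F}\phi(S).$$

*Proof.* Add all uncovered vertices to the member of largest volume. Its new cut is at most the sum of the other cuts, so its conductance is at most the sum of the other conductances. The second claim follows from the definition of $\theta$ when $|\mathcal F|>k$, and is trivial otherwise. □

### 2.3 Relation Between the Two Objectives

**Definition 1.** *An objective has distortion at most $\kappa$ if, after multiplication by a positive constant,*

$$NCut(\mathcal P)\le \mathrm{cost}(\mathcal P)\le\kappa\, NCut(\mathcal P)$$

*for every $k$-partition $\mathcal P$. The quantity $\kappa(G,k)$ is the infimum of the distortion of $\mathbb W$ over all weights and points.*

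For $M\succeq0$, take weights $d_v$ and kernel $D^{-1/2}MD^{-1/2}$. Expanding the squares gives the cost

$$\mathbb W_M(\mathcal P)=\operatorname{tr}\big(M(I-\Pi_{\mathcal P})\big). \tag{2}$$

The shifted kernel $\sigma D^{-1}+D^{-1}AD^{-1}$ corresponds to $M=(1+\sigma)I-L$, for which

$$\mathbb W_M(\mathcal P)=NCut(\mathcal P)+\sigma(n-k)-k .$$

The constant vanishes at $\sigma=k/(n-k)$. For this value, $M\succeq0$ holds only if $\lambda_n\le n/(n-k)$. The $2\times2$ minors then force $A_{uv}\le\sigma\sqrt{d_ud_v}$. This fails for every unweighted graph of maximum degree $d$ once $n>k(d+1)$.

## 3 Why a Small Gap Defeats Every Monotone Objective

A monotone objective that is small on two overlapping clusters is also small on all their subsets. The normalized cut has no such property.

**Lemma 2.** *Every monotone objective has distortion at least $1/(64\theta)$.*

*Proof.* Suppose $NCut\le\mathrm{cost}\le\kappa\,NCut$ on $k$-partitions. First let $1\le j\le k/2$. Since $3j\le k+j$, an optimal $(k+j)$-partition contains $j$ disjoint triples of parts. Name each triple $(X,Y,Z)$ so that $Y$ has the largest volume. Form three $k$-partitions by acting on all the triples:

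- $\mathcal P_1$ merges $X$ with $Y$.
- $\mathcal P_2$ merges $Y$ with $Z$.
- $\mathcal R$ sends each vertex of $Y$ to $X$ or $Z$ by an independent fair coin, producing $X'$ and $Z'$.

Since $X'\subseteq X\cup Y$ and $Z'\subseteq Y\cup Z$,

$$NCut(\mathcal R)\le\mathrm{cost}(\mathcal R)\le\mathrm{cost}(\mathcal P_1)+\mathrm{cost}(\mathcal P_2)\le2\kappa\Phi_{k+j}.$$

A vertex of $Y$ is separated from any other given vertex with probability at least $1/2$. Hence $E[\mathrm{cut}(X')+\mathrm{cut}(Z')]\ge\mathrm{vol}(Y)/2$. Both new parts have volume at most $2\,\mathrm{vol}(Y)$, so each triple contributes at least $1/4$ to $E[NCut(\mathcal R)]$. Therefore $\Phi_{k+j}/j\ge1/(8\kappa)$.

Now let $j>j_0=\lfloor k/2\rfloor$. Apply Lemma 1 to the $k+j_0$ parts of least conductance in an optimal $(k+j)$-partition. As $k\le3j_0$,

$$\Phi_{k+j_0}\le2\,\frac{k+j_0}{k+j}\,\Phi_{k+j}\le\frac{8j_0}{j}\,\Phi_{k+j}.$$

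So $\Phi_{k+j}/j\ge1/(64\kappa)$ for every $j$. □

## 4 Proposed Kernel

We keep the additive constant equal to zero, and restore positive semidefiniteness by truncating the spectrum. Let $M=(\Lambda I-L)_+$, where $(\cdot)_+$ replaces negative eigenvalues by zero. Scaling eigenvectors by $\sqrt{H-\lambda_i}$ for a parameter $H$ goes back to [Alpert *et al.*, 1999]. The choice $H=\Lambda$ is what removes the constant.

**Lemma 3.** *Every $k$-partition satisfies*

$$\tfrac\Lambda2\,NCut(\mathcal P)\le\mathbb W_M(\mathcal P)\le NCut(\mathcal P).$$

*If $\lambda_n\le n/(n-k)$, then $M=\frac n{n-k}I-L$.*

*Proof.* We have $\operatorname{tr}M=\max_{0\le m\le n}(m\Lambda-s_m)$. Terms with $m\le k$ are at most $k\Lambda$. So are terms with $m>k$, by the definition of $\Lambda$, and one of them equals $k\Lambda$. Hence $\operatorname{tr}M=k\Lambda$, and (2) becomes

$$\mathbb W_M(\mathcal P)=\operatorname{tr}\big((\Lambda I-M)\Pi_{\mathcal P}\big).$$

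The matrix $\Lambda I-M$ is obtained from $L$ by replacing each $\lambda_i$ with $\min(\lambda_i,\Lambda)$. Since $\lambda_i,\Lambda\le2$, it lies between $\frac\Lambda2L$ and $L$.

If $\lambda_n\le n/(n-k)$, then $s_m\ge n-(n-m)\frac n{n-k}=(m-k)\frac n{n-k}$. By (1), $\Lambda=n/(n-k)$, and nothing is truncated. □

**Algorithm 1: Clustering with the truncated kernel**

1. Compute $\Lambda$ and orthonormal eigenvectors $f_i$ of $L$ for the eigenvalues $\lambda_i<\Lambda$.
2. Give vertex $v$ the weight $d_v$ and the point $x_v=\big(\sqrt{(\Lambda-\lambda_i)/d_v}\,f_i(v)\big)_i$.
3. Compute $k$ centers, from all the points or from a sample.
4. Assign each vertex to its nearest center. If fewer than $k$ parts result, split parts arbitrarily.

**Corollary 1.** *If the centers in step 3 have cost at most $\alpha\min_{\mathcal P}\mathbb W_M(\mathcal P)+\epsilon$ on the full point set, then the output has normalized cut at most $\frac2\Lambda(\alpha\Phi_k+\epsilon)$.*

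*Proof.* Recentering and splitting do not increase the $k$-means cost. Apply Lemma 3 to the output and to an optimal normalized cut. □

## 5 Analysis

We first prove the upper bound of Theorem 1, and then the inequality $\theta\le C\sqrt{\Lambda\log k}$.

### 5.1 Stability and the Optimal Embedding

We use the distance between partitions of [Bach and Jordan, 2006].

**Definition 2.** *For $k$-partitions $\mathcal P$ and $\mathcal Q$,*

$$\mathrm{dist}(\mathcal P,\mathcal Q)=k-\operatorname{tr}(\Pi_{\mathcal P}\Pi_{\mathcal Q})=k-\sum_{P\in\mathcal P,\,Q\in\mathcal Q}\frac{\mathrm{vol}(P\cap Q)^2}{\mathrm{vol}(P)\,\mathrm{vol}(Q)}.$$

**Lemma 4.** *Any two $k$-partitions satisfy*

$$\mathrm{dist}(\mathcal P,\mathcal Q)\le\frac{24}{\theta}\big(NCut(\mathcal P)+NCut(\mathcal Q)\big).$$

*Proof.* We combine the two partitions into a larger family of disjoint sets. The tool is exponential clocks, which [Buchbinder *et al.*, 2013] used for multiway cut. Write $\Delta=\mathrm{dist}(\mathcal P,\mathcal Q)$ and $N=NCut(\mathcal P)+NCut(\mathcal Q)$.

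Regard the $2k$ parts as distinct objects, even if some coincide as sets. Give each part $S$ an independent exponential variable $T_S$ of mean $\mathrm{vol}(S)$. Each vertex lies in two parts and goes to the one with the smaller variable. Let $S'\subseteq S$ be the set won by $S$, and put $\beta_S=\mathrm{vol}(S')/\mathrm{vol}(S)$. Include $S'$ in a family $\mathcal F$ with probability $1-(1-\beta_S)^2$. The members of $\mathcal F$ are disjoint and nonempty.

Below, $p=\mathrm{vol}(P)$ and $q=\mathrm{vol}(Q)$.

*Total conductance.* An edge leaving $P'$ either leaves $P$, or enters $P\cap Q$ from outside $Q$ for some $Q$ with $T_Q<T_P$. This last event has probability $p/(p+q)\le p/q$. Hence

$$E\,\frac{\mathrm{cut}(P')}{p}\le\phi(P)+\sum_Q\frac1q\sum_{u\in P\cap Q,\ v\notin Q}A_{uv}.$$

The right side sums to $N$ over $P\in\mathcal P$, and the same argument applies to $\mathcal Q$. The inclusion probability is at most $2\beta_S$, so

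$$E\sum_{S'\in\mathcal F}\phi(S')\le 2\sum_S E\,\frac{\mathrm{cut}(S')}{\mathrm{vol}(S)}\le4N. \tag{3}$$

*Number of sets.* For a pair $(P,Q)$ put

$$x=\frac p{p+q},\qquad y=1-x,\qquad t=xy\le\frac14,\qquad z=\frac{\mathrm{vol}(P\cap Q)}{p+q}\le\frac12 .$$

Then $1-\beta_P=\sum_Q\pi_Q\mathbf 1[T_Q<T_P]$, where the numbers $\pi_Q=z/x$ sum to one. Given $T_P$, the indicators are independent with means $b_Q=1-e^{-T_P/q}$. By Jensen's inequality,

$$E[(1-\beta_P)^2\mid T_P]\le\sum_Q\pi_Qb_Q^2+\sum_Q\pi_Q^2(b_Q-b_Q^2).$$

Integration gives $E[b_Q]=x$ and $E[b_Q^2]=2x^2/(1+x)$. Thus

$$E(1-\beta_P)^2\le\sum_Q\left(\frac{2xz}{1+x}+\frac{yz^2}{x(1+x)}\right).$$

Add the corresponding bounds for the parts of $\mathcal Q$. The pair $(P,Q)$ contributes in total

$$\frac{(2+4t)z}{2+t}+\frac{(2-5t)z^2}{t(2+t)}=\frac{z+z^2}{3t}-\frac{z(1-4t)(2+3t-4z)}{3t(2+t)}\le\frac{z+z^2}{3t}.$$

Over all pairs, $\sum z/t=\sum\mathrm{vol}(P\cap Q)(1/p+1/q)=2k$ and $\sum z^2/t=k-\Delta$. Therefore

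$$E|\mathcal F|=2k-\sum_SE(1-\beta_S)^2\ge k+\Delta/3. \tag{4}$$

Taking expectations in Lemma 1 and using (3) and (4) gives $\theta\Delta/3\le8N$. □

*Proof of Theorem 1.* The lower bound is Lemma 2. For the upper bound, let $\mathcal Q$ be an optimal $k$-partition and take

$$M^*=4\Pi_{\mathcal Q}+\frac{2\Phi_k}{n-k}I\succeq0 .$$

By (2), $\mathbb W_{M^*}(\mathcal P)=4\,\mathrm{dist}(\mathcal P,\mathcal Q)+2\Phi_k$. Since $L\preceq2I$,

$$\begin{aligned}NCut(\mathcal P)=\|L^{1/2}\Pi_{\mathcal P}\|_F^2&\le2\|L^{1/2}\Pi_{\mathcal Q}\Pi_{\mathcal P}\|_F^2+2\|L^{1/2}(I-\Pi_{\mathcal Q})\Pi_{\mathcal P}\|_F^2\\&\le2\Phi_k+4\,\mathrm{dist}(\mathcal P,\mathcal Q)=\mathbb W_{M^*}(\mathcal P).\end{aligned}$$

In the other direction, Lemma 4 and $\Phi_k\le NCut(\mathcal P)$ give $\mathbb W_{M^*}(\mathcal P)\le(192/\theta+2)\,NCut(\mathcal P)$. Finally, $2\le4/\theta$ by (1). □

### 5.2 A Cheeger Inequality for the Gap

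For a real or vector valued function $g$ on $V$, write

$$\mathcal E(g)=\sum_{\{u,v\}}A_{uv}\|g(u)-g(v)\|^2,\qquad \|g\|_D^2=\sum_vd_v\|g(v)\|^2 .$$

**Lemma 5.** [Lee *et al.*, 2014, Lemma 2.2] *The support of any $g\ne0$ contains a nonempty set $S$ with $\phi(S)\le\sqrt{2\mathcal E(g)/\|g\|_D^2}$.*

As in [Lee *et al.*, 2014], we cut the spectral embedding into pieces according to direction. We then count sets through local eigenvalues, as [Li, 2026] also does. The difficulty here is that $m-k$ may equal $1$. We can neither lose a fraction of the $m$ dimensions nor pay a separate square root for each set. Lemma 7 deals with the first issue and Lemma 8 with the second.

We begin with a smoothed form of Gaussian threshold rounding [Chlamtáč *et al.*, 2006]. Write $[z]=\min(1,\max(0,z))$.

**Lemma 6.** *Let $y_v$, $v\in V$, be unit vectors with $\langle y_u,y_v\rangle=1-\rho(u,v)^2\ge0$. Let $\tau\ge2$ and $0<\eta\le1$. There are random functions $\xi_1,\xi_2,\ldots:V\to[0,1]$ with disjoint supports such that the vectors $\xi(v)=(\xi_i(v))_i$ satisfy:*

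- *(a) $E\|\xi(v)\|^2\ge1-4\eta$;*
- *(b) $E\|\xi(u)-\xi(v)\|^2\le15(\tau/\eta)^2\rho(u,v)^2$;*
- *(c) $u$ and $v$ lie in a common support with probability at most $e^{-\tau^2\rho(u,v)^2/4}$.*

*Proof.* Put $\delta=\eta/\tau$, $h(z)=[(z-\tau)/\delta]$ and $b(z)=[(\tau-z)/\delta]$. Take independent standard Gaussian vectors $g_i$, let $z_i(v)=\langle g_i,y_v\rangle$, and define

$$\xi_i(v)=h(z_i(v))\prod_{j<i}b(z_j(v)).$$

This is nonzero only if $i$ is the first index with $z_i(v)>\tau$, so the supports are disjoint.

The Gaussian tail $\Psi(z)=\Pr[N(0,1)>z]$ satisfies the standard bounds $z\le-\Psi'(z)/\Psi(z)\le z+1$ for $z\ge0$. On $[\tau-\delta,\tau+\delta]$ the upper bound is at most $2\tau$.

Write $h_v=h(z_1(v))$ and $b_v=b(z_1(v))$. Then $\xi(v)=(h_v,\,b_v\xi'(v))$, where $\xi'$ is a copy of $\xi$ independent of $g_1$. Hence $w=E\|\xi(v)\|^2$, which does not depend on $v$, satisfies

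$$w=\frac{E h_v^2}{1-Eb_v^2}\ge\frac{\Psi(\tau+\delta)}{\Psi(\tau-\delta)}\ge e^{-4\eta}.$$

This proves (a). The same recursion gives

$$E\|\xi(u)-\xi(v)\|^2=\frac{E(h_u-h_v)^2+w\,E(b_u-b_v)^2}{1-E[b_ub_v]}.$$

For standard Gaussians $z,z'$ of correlation $1-\rho^2\ge 0$ and a Lipschitz function $f$, the Hermite expansion and $1-(1-\rho^2)^j\le j\rho^2$ give $E(f(z)-f(z'))^2\le2\rho^2E f'(z)^2$. So the numerator is at most $2\rho^2\delta^{-2}\Psi(\tau-\delta)$. The denominator is at least $\Psi(\tau)\ge e^{-2}\Psi(\tau-\delta)$. This proves (b).

For (c), consider the first index at which $z_i(u)$ or $z_i(v)$ exceeds $\tau$. A common support requires both to exceed it. Their sum has variance $4-2\rho^2$, so the probability is at most $\Psi(\tau')/\Psi(\tau)$ with $\tau'^2=\tau^2/(1-\rho^2/2)$. This ratio is at most $e^{-(\tau'^2-\tau^2)/2}\le e^{-\tau^2\rho^2/4}$. □

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. For every $2\le m\le n$ there are disjoint sets $U_i\subseteq V$, and matrices $0\preceq Y_i\preceq I$ vanishing outside $U_i\times U_i$, such that*

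$$\operatorname{tr}Y_i\le\frac32,\qquad\sum_i\operatorname{tr}Y_i\ge m,\qquad\sum_i\operatorname{tr}(LY_i)\le C_0\,s_m\log m .$$

*Proof.* Take orthonormal eigenvectors $f_1,\dots,f_m$ for $\lambda_1,\dots,\lambda_m$, with $f_1\propto D^{1/2}\mathbf 1$. Put $F_v=d_v^{-1/2}(f_1(v),\dots,f_m(v))\ne0$. Then $\mathcal E(F)=s_m$ and $\sum_vd_vF_vF_v^{T}=I$. Define

$$\mu_v=d_v\|F_v\|^2,\qquad y_v=\frac{F_v\otimes F_v}{\|F_v\|^2},\qquad\rho(u,v)=\frac{\|y_u-y_v\|}{\sqrt2}.$$

The total mass is $\mu(V)=m$. The pseudometric $\rho(u,v)$ is the sine of the angle between $F_u$ and $F_v$, so

$$\|F_v\|\,\rho(u,v)\le\|F_u-F_v\|,\qquad\sum_u\mu_u\big(1-\rho(u,v)^2\big)=1. \tag{5}$$

In particular, the closed ball $B(v,r)$ has mass at most $1/(1-r^2)$.

*Step 1: tight vertices.* Put

$$\iota_v=\sum_u\mu_u\big(1-\rho(u,v)^2\big)\rho(u,v)^2 .$$

Set $r=1/20$ and $c=r^2/4$, and call $v$ *tight* if $\iota_v\le c$. By Markov's inequality for the probability distribution in (5), a tight vertex has $\mu(B(v,r))\ge3/4$.

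Two tight vertices cannot satisfy $2r<\rho(u,v)\le9r$. Otherwise $B(u,r)$ and $B(v,r)$ would be disjoint subsets of $B(v,1/2)$, whose mass is at most $4/3$. Hence the set $\mathcal T$ of tight vertices splits into classes of diameter at most $2r$, at mutual distance more than $9r$.

*Step 2: cutoffs.* Set $\eta=c/800$ and $\tau^2=100\log(m/\eta)$. Take $\xi$ from Lemma 6 and, independently, $R$ uniform in $[r,2r]$. Use the following cutoffs:

- an *inner* cutoff $v\mapsto[(R-\rho(v,T))/\eta]$ for each class $T$;
- an *outer* cutoff $\omega\xi_i$ for each $i$, where $\omega(v)=[(\rho(v,\mathcal T)-R)/\eta]$, and $\omega\equiv1$ if $\mathcal T=\emptyset$.

List them as $\chi_i$. Their supports $U_i$ are disjoint. The inner cutoffs and $\omega$ are $1/\eta$-Lipschitz, and $\eta$ is an absolute constant. By Lemma 6(b), the vector $\chi(v)=(\chi_i(v))_i$ therefore satisfies

$$E\|\chi(u)-\chi(v)\|^2=O(\log m)\,\rho(u,v)^2. \tag{6}$$

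*Retain* the index $i$ if $U_i\ne\emptyset$ and $\mu(U_i)\le6/5$. An inner support lies in a ball of radius $4r=1/5$, of mass at most $25/24$, so it is retained. If $v$ lies in a discarded support, that support has mass more than $6/5-25/24>1/7$ outside $B(v,1/5)$. By Lemma 6(c) and Markov's inequality, this has probability at most $7me^{-\tau^2/100}=7\eta$.

Let $\ell_v=1-\sum_{i\text{ retained}}\chi_i(v)^2\ge0$. For tight $v$ we always have $\ell_v=0$. For any $v$, the event $|\rho(v,\mathcal T)-R|<\eta$ has probability at most $40\eta$. Outside this event, either an inner cutoff or $\omega$ equals $1$ at $v$. Together with Lemma 6(a), this gives

$$E\ell_v\le40\eta+4\eta+7\eta=51\eta. \tag{7}$$

*Step 3: recovering the lost trace.* Let $\Gamma_{uv}=\sqrt{\mu_u\mu_v}\,\langle y_u,y_v\rangle$. This Gram matrix has nonnegative entries, and by (5) it fixes the positive vector $(\sqrt{\mu_v})_v$. Hence $0\preceq\Gamma\preceq I$. Define

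$$\Gamma_i=\operatorname{diag}(\chi_i)\,\Gamma\operatorname{diag}(\chi_i),\qquad Y_i=\tfrac54\Gamma_i-\tfrac14\Gamma_i^2 .$$

Then $0\preceq Y_i\preceq I$ and $Y_i\preceq\frac54\Gamma_i$. For retained $i$, we have $\operatorname{tr}Y_i\le\frac54\mu(U_i)\le\frac32$.

Since the supports are disjoint,

$$\sum_i\operatorname{tr}\Gamma_i^2\le\sum_{u,v}\Gamma_{uv}^2=\sum_v\mu_v(1-\iota_v).$$

Also $\sum_{i\text{ retained}}\operatorname{tr}\Gamma_i=\sum_v\mu_v(1-\ell_v)$. Therefore

$$\sum_{i\text{ retained}}\operatorname{tr}Y_i\ge m+\frac14\sum_v\mu_v(\iota_v-5\ell_v).$$

We have $\sum_v\mu_v\iota_v\ge c\,\mu(V\setminus\mathcal T)$, while (7) gives $E\sum_v5\mu_v\ell_v\le\frac c3\,\mu(V\setminus\mathcal T)$. So with probability at least $2/3$, the retained traces sum to at least $m$.

*Step 4: energy.* We have $\sum_i\operatorname{tr}(L\Gamma_i)=\mathcal E(H)$, where $H_v=\|F_v\|\,\chi(v)\otimes y_v$. Moreover,

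$$\|H_u-H_v\|\le\|F_u-F_v\|+\|F_v\|\big(\|\chi(u)-\chi(v)\|+\sqrt2\,\rho(u,v)\big).$$

By (5) and (6), $E\,\mathcal E(H)=O(s_m\log m)$. Since $Y_i\preceq\frac54\Gamma_i$, the required energy bound holds with probability at least $2/3$ for a suitable $C_0$. Fix an outcome in which both bounds hold, and keep the retained indices. □

The next lemma adapts the nonuniform threshold in the improved Cheeger inequality of [Kwok *et al.*, 2013].

**Lemma 8.** *Let $0\preceq Y\preceq I$ vanish outside $U\times U$, with $U\neq\emptyset$ and $\operatorname{tr}Y\le3/2$. For $0<t\le1$ there is a family $\mathcal F$ of at most two disjoint nonempty subsets of $U$ with*

$$\sum_{S\in\mathcal F}\left(1-\frac{\phi(S)}t\right)\ge\operatorname{tr}Y-\frac{128}{t^2}\operatorname{tr}(LY).$$

*Proof.* If $U$ contains two disjoint sets of conductance at most $t/4$, take them. Otherwise Lemma 5 gives:

$(*)$ Of any two functions with disjoint supports in $U$, one satisfies $\mathcal E(g)\ge\frac{t^2}{32}\|g\|_D^2$.

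Let $a_1\le a_2\le\cdots$ be the eigenvalues of the principal submatrix $L_U$. These are the eigenvalues of $\mathcal E$ relative to $\|\cdot\|_D^2$ on functions supported in $U$. Choose a first eigenfunction $f\ge0$ with $\|f\|_D=1$.

If $|U|\ge2$, take a second eigenfunction $g$ orthogonal to $f$. If $g$ changes sign, its positive and negative parts both have Rayleigh quotient at most $a_2$. If it does not, then $f$ and $g$ have disjoint supports. In either case $(*)$ gives $a_2\ge t^2/32$.

The right side of the lemma is therefore at most $\max(0,1-128a_1/t^2)$. If this is zero, take $\mathcal F=\emptyset$. So assume $a_1<t^2/128$.

For $0<h\le\max f$, the functions

$$g_1=\max(0,\min(f,h-f)),\qquad g_2=\max(0,f-h)$$

have disjoint supports and energy at most $a_1$. For small $h$ we have $g_1=0$, and for $h=\max f$ we have $g_2=0$. By continuity, some $h$ gives $\|g_1\|_D=\|g_2\|_D=:\varepsilon$. By $(*)$, $\varepsilon^2\le32a_1/t^2<1/4$.

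Choose $z\in[0,h]$ with density $4\min(z,h-z)/h^2$, and let $S=\{v:f(v)>z\}$. Then $\Pr[v\in S]\ge\min(f(v),h)^2/h^2$, so

$$E\,\mathrm{vol}(S)\ge\frac{\|f-g_2\|_D^2}{h^2}\ge\frac1{4h^2}.$$

The function $\max(0,\min(z,h-z))$ is $1$-Lipschitz. Between $f(u)$ and $f(v)$ it is thus at most $\frac12\big(g_1(u)+g_1(v)+|f(u)-f(v)|\big)$. By Cauchy–Schwarz,

$$E\,\mathrm{cut}(S)\le\frac2{h^2}\big(\varepsilon\sqrt{2a_1}+a_1\big)\le\frac{18a_1}{t\,h^2}.$$

Hence some nonempty $S$ has $\phi(S)\le72a_1/t$, and $\mathcal F=\{S\}$ suffices. □

*Proof of Theorem 2.* Lemma 3 gives the distortion $2/\Lambda$, and (1) gives $\Lambda\le\theta$.

There is an $m$ with $k<m\le2k$ and $s_m\le2\Lambda(m-k)$. Indeed, if the minimum defining $\Lambda$ is attained at $m^*\le2k$, take $m=m^*$. Otherwise take $m=2k$, since $s_{2k}/(2k)\le s_{m^*}/m^*\le\Lambda$.

Put $t=\sqrt{512\,C_0\Lambda\log m}$. If $t>1$, then $\theta\le2t$ by (1). Otherwise apply Lemma 8 to each pair $(U_i,Y_i)$ from Lemma 7, and let $\mathcal F$ be the union of the resulting families. Then

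$$|\mathcal F|-\frac1t\sum_{S\in\mathcal F}\phi(S)\ge m-\frac{128\,C_0s_m\log m}{t^2}\ge m-\frac{m-k}2>k .$$

So $|\mathcal F|>k$ and $\sum_S\phi(S)<t(|\mathcal F|-k)$. Lemma 1 gives $\theta\le2t=O(\sqrt{\Lambda\log k})$.

Finally, $2/\Lambda=O(\theta^{-2}\log k)=O(\kappa(G,k)^2\log k)$ by Lemma 2. □

## 6 Examples

### 6.1 Weakly Joined Cliques

Take $k+1$ equal groups of at least two vertices, with affinity $1$ inside groups and a small common affinity between groups. Then $\lambda_2=\dots=\lambda_{k+1}=\lambda$, and all later eigenvalues exceed $1$. The group indicators span the first $k+1$ eigenvectors, so $\Phi_{k+1}=k\lambda$.

If $k\lambda\le1$, it follows that $\theta=\Lambda=k\lambda$. The kernel of Section 4 is optimal here up to a constant, and $\Lambda$ is $k$ times $\lambda_{k+1}$. Theorem 2 bounds $\theta$ by $O(\sqrt{k\lambda\log k})$, while summing the sharp higher-order Cheeger bound over $k+1$ sets gives $O(k\sqrt{\lambda\log k})$.

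### 6.2 Pixel Grids

Cut the $\sqrt n\times\sqrt n$ grid into between $2k$ and $8k$ nearly square blocks. Each has conductance $O(\sqrt{k/n})$, so $\theta=O(\sqrt{k/n})$. By Lemma 2, every center-based objective has distortion $\Omega(\sqrt{n/k})$ on the basic graph of image segmentation, whatever features and weights it uses.

### 6.3 Two Cycles

Let $k=2$. Join two unit-weight cycles of length $\ell\ge4$ by matching corresponding vertices with weight $a=1-\cos(2\pi/\ell)\le2\pi^2/\ell^2$.

In a partition into $m\ge3$ parts, all but at most one part cuts at least two cycle edges. The total volume is at most $6\ell$. Hence $\theta\ge1/(3\ell)$, and $\kappa(G,2)=O(\ell)$ by Theorem 1.

The partition $\mathcal Q$ into the two cycles has $NCut(\mathcal Q)=2a/(2+a)\le a$. Its sign vector is an eigenvector of $L$. By the choice of $a$, it shares its eigenvalue with the first two Fourier modes along the cycles.

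Let $M=g(L)\succeq0$ for any function $g$, and put $T=\operatorname{tr}M-g(0)$. By (2), every bipartition has cost at most $T$. The multiplicity gives $\mathbb W_M(\mathcal Q)\ge2T/3$. Cutting off one vertex has normalized cut at least $1$, so the distortion of $\mathbb W_M$ is at least $2/(3a)\ge\ell^2/30$. Thus no function of the Laplacian avoids the square in Theorem 2.

In this graph $\lambda_2=\lambda_3=NCut(\mathcal Q)$, so eigenvalue conditions certify no stability. Lemma 4 shows that every constant-factor approximation lies at distance $O(1/\ell)$ from $\mathcal Q$.

## 7 Conclusion

We showed that the least distortion of the normalized cut as a weighted $k$-means objective is $\Theta(1/\theta)$ on every graph, and that no monotone objective does substantially better. A truncated spectral kernel attains distortion $O(\kappa(G,k)^2\log k)$ and transfers $k$-means guarantees, including those based on sampling, to the normalized cut. Unlike the shifted kernel, it requires eigenvectors. Whether distortion $O(\kappa(G,k))$ can be attained in polynomial time remains open.

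## References

[Alpert *et al.*, 1999] C. Alpert, A. Kahng, and S.-Z. Yao. Spectral partitioning with multiple eigenvectors. *Discrete Applied Mathematics*, 90, 1999.

[Bach and Jordan, 2006] F. Bach and M. Jordan. Learning spectral clustering, with application to speech separation. *Journal of Machine Learning Research*, 7, 2006.

[Buchbinder *et al.*, 2013] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

[Chlamtáč *et al.*, 2006] E. Chlamtáč, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.

[Dhillon *et al.*, 2004] I. Dhillon, Y. Guan, and B. Kulis. A unified view of kernel k-means, spectral clustering and graph cuts. Technical report, University of Texas at Austin, 2004.

[Jourdan *et al.*, 2025] B. Jourdan, G. Schwartzman, P. Macgregor, and H. Sun. Coreset spectral clustering. In *ICLR*, 2025.

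[Kwok *et al.*, 2013] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[Lee *et al.*, 2014] J. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014. arXiv:1111.1055.

[Li, 2026] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[Macgregor and Sun, 2022] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. In *ICML*, 2022.

[Meilă *et al.*, 2005] M. Meilă, S. Shortreed, and L. Xu. Regularized spectral learning. In *AISTATS*, 2005.

[Mohan and Monteleoni, 2017] M. Mohan and C. Monteleoni. Beyond the Nyström approximation: speeding up spectral clustering using uniform sampling and weighted kernel k-means. In *IJCAI*, 2017.

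[Ostrovsky *et al.*, 2006] R. Ostrovsky, Y. Rabani, L. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. In *FOCS*, 2006.

[Oveis Gharan and Trevisan, 2014] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In *SODA*, 2014.

[Peng *et al.*, 2015] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! In *COLT*, 2015.

[Roth *et al.*, 2003] V. Roth, J. Laub, M. Kawanabe, and J. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. *IEEE TPAMI*, 25(12), 2003.

[Shi and Malik, 2000] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 22(8), 2000.

[Sinop, 2016] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. In *SODA*, 2016.

[Sun *et al.*, 2026] H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
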